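# Adam Converges Globally in Nonsmooth Hidden Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical form of Adam is now known to find stationary points of nonsmooth nonconvex functions. Many such functions, however, are nonconvex only because of their parametrization: they become convex after a smooth change of variables that the optimizer does not know. How much does the wrong parametrization cost Adam? To our knowledge, the best dimension-free guarantee for this class, for any first-order method, is $\tilde O(\varepsilon^{-3})$ gradients, against $\varepsilon^{-2}$ for convex problems.

We show that it costs nothing in the exponent. With bias correction, $\beta_1=\beta_2$ and a constant learning rate, the last iterate of Adam approaches the global minimum value at the rate $\tilde O(1/\sqrt T)$ in expectation. Under heavy-tailed noise with any tail index $p\in(1,2]$, a tuned stabilizer gives $\tilde O(1/T^{1-1/p})$. The curvature of the change of variables multiplies the sample complexity only linearly, and we prove that zero-respecting algorithms cannot avoid this factor. With a randomly scaled learning rate, the upper bound extends to all Lipschitz objectives that admit a bounded Lipschitz descent field.

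## 1 Introduction

Adam (Kingma and Ba, 2015) is routinely applied to objectives that are neither smooth nor convex. Building on the Online-to-Nonconvex Conversion (Cutkosky et al., 2023; Zhang and Cutkosky, 2024), Liu (2026) proved that the unmodified algorithm finds approximate stationary points of such objectives. His analysis takes $\beta_1=\beta_2$ close to one and scales the learning rate by exponential random variables. For general objectives, only a local guarantee of this kind can be expected.

Often, though, the objective is $F=H\circ c$, where $H$ is a convex loss and $c$ is a smooth nondegenerate map. This structure is called hidden convexity, and it appears in nonlinear equations, control and reinforcement learning (Fatkhullin et al., 2024). An algorithm working in the variable $c(x)$ would converge at the rate $1/\sqrt T$. Adam sees only stochastic gradients in $x$, and it averages gradients taken at points where the Jacobian of $c$ differs. This suggests a question:

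> *Does Adam retain the convex rate after an unknown nonlinear change of variables?*

Existing results do not settle this. The general bounds for hidden convexity give $1/T^{1/3}$. Even an optimal bound for the stationarity criterion used by Liu (2026) cannot give more (Remark 1).

### 1.1 Our Contributions

We answer the question affirmatively, up to logarithmic factors. Below, $G$ bounds the gradients, $\sigma$ is the noise level, $q=p/(p-1)$, $D$ is a distance scale, and $\Lambda$ measures the curvature of $c$.

- With a constant learning rate, the last iterate of Adam has expected optimality gap at most $\varepsilon$ after
$$\tilde O\Big((1+\Lambda)\big[(DG/\varepsilon)^2+(D\sigma/\varepsilon)^q\big]\Big)$$
iterations. The loss may be nonsmooth, and $\Lambda$ may be arbitrarily large.
- Every zero-respecting algorithm needs $\Omega(\Lambda(D\sigma/\varepsilon)^q)$ queries. Thus the noise term is optimal in all its parameters, up to logarithms.
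- The analysis needs only the existence of a Lipschitz descent field. With exponential scaling, it does not even require weak convexity.
- Under finite variance, the rate $\tilde O(1/\sqrt T)$ holds asymptotically for every fixed stabilizer, with hyperparameters that depend on $T$ alone.

### 1.2 Related Work

**Adam.** Ahn and Cutkosky (2024) obtained optimal nonsmooth stationarity rates for a clipped variant. Liu (2026) treated the original algorithm for $p>4/3$, and Pang (2026) studied a version with a scalar second moment. Jin et al. (2026) found sharp heavy-tailed rates for smooth objectives with fixed $\beta_1$. All of these are stationarity results.

**Hidden convexity.** The closest work is Fatkhullin et al. (2024). They bound the Moreau envelope gap of the stochastic subgradient method using $\tilde O(\varepsilon^{-3})$ samples, and obtain the same order for momentum SGD on smooth objectives. Fatkhullin et al. (2025) reach $\tilde O(\varepsilon^{-3})$ in function value with exact subgradients. Both papers assume weak convexity of $F$. Our assumption that $c$ has a Lipschitz Jacobian is stronger, and is the standard sufficient condition for theirs.

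The faster results we know require additional structure. Chen et al. (2025) use access to a separable map $c$. Barakat et al. (2023) use smoothness and variance reduction. Barakat et al. (2026), improving Ghai et al. (2022), prove $O(\sqrt T)$ regret under a Hessian compatibility condition on $c$. Tyurin et al. (2026, Table 49) require a globally smooth objective and a nearly affine $c$. We need none of these conditions.

**Energy methods.** Adding a small cross term to the energy of a damped system is classical (Haraux and Jendoubi, 1998; Villani, 2009). Barakat and Bianchi (2021) use an energy for Adam in continuous time. We control the change in function value either by the exponential identity of Zhang and Cutkosky (2024), or by weak convexity, as in Mai and Johansson (2020) and Ji and Yuan (2026).

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean, $x[i]$ is the $i$-th coordinate, and $a\wedge b=\min\{a,b\}$. Powers and quotients of vectors are coordinatewise. The symbol $\lesssim$ hides an absolute constant, and $\tilde O$ also hides logarithms and dependence on $p$. We write $\operatorname{clip}_D$ for the projection onto the ball of radius $D$ about the origin.

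**Objective.** We minimize $F:\mathbb R^d\to\mathbb R$. The symbol $\nabla F$ denotes a fixed Borel map, such as a selection of subgradients. Differentiability is not required.

**Assumptions.**

**Assumption 1 (Lower boundedness).** $F_\star=\inf F$ is finite, and $\Delta=F(x_1)-F_\star>0$.

**Assumption 2 (Lipschitzness and well-behavedness).** For all $x,y$, we have $\|\nabla F(x)\|\le G$ and
$$F(x)-F(y)=\int_0^1\langle\nabla F(y+t(x-y)),x-y\rangle\,dt.$$

**Assumption 3 (Unbiased heavy-tailed noise).** For some $p\in(1,2]$ and all $x$,
$$\mathbb E\,g(x;Z)=\nabla F(x),\qquad \mathbb E\|g(x;Z)-\nabla F(x)\|_p^p\le\sigma^p.$$

The coordinatewise bounds of Liu (2026) imply ours with $G=\|\boldsymbol G\|_2$ and $\sigma=\|\boldsymbol\sigma\|_p$. The only structural condition is the next one.

**Assumption 4 (Lipschitz descent field).** There are $D>0$, $\ell\ge1$ and an $\ell$-Lipschitz map $W:\mathbb R^d\to\mathbb R^d$ such that, for all $x$,
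$$\|W(x)\|\le D,\qquad -\langle\nabla F(x),W(x)\rangle\ge(F(x)-F_\star)\wedge\Delta.$$

This is a quantitative form of invexity (Hanson, 1981). The algorithm never sees $W$. Taking $x=x_1$ shows that $\Delta\le GD$.

**Definition 1 (Hidden convexity).** We call $F$ $(\mu,L,R)$-hidden convex if $F=H\circ c$, where:

- $H:\mathbb R^{d'}\to\mathbb R$ is convex with a minimizer $z_\star$, and $H(z)\le F(x_1)$ implies $\|z-z_\star\|\le R$;
- the Jacobian $J$ of $c:\mathbb R^d\to\mathbb R^{d'}$ is $L$-Lipschitz in operator norm and satisfies $JJ^\top\succeq\mu^2I$, with $\mu>0$;
- $\nabla F(x)\in J(x)^\top\partial H(c(x))$ for all $x$.

We then write $\Lambda=LR/\mu^2$. The case $d'<d$ allows overparametrization.

**Metric.** We measure $\mathbb E[F(x_T)-F_\star]$ at the last iterate.

**Remark 1.** Liu (2026) calls $x$ $(\lambda,\varepsilon')$-stationary if
$$\inf_{y:\ \mathbb Ey=x}\big\{\|\mathbb E\nabla F(y)\|_1+\lambda\mathbb E\|y-x\|^2\big\}\le\varepsilon'.$$
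For the convex function $\max\{|x[2]|,\,2\varepsilon|x[1]-1|\}$, the origin has gap $2\varepsilon$. The choices $y=0$ and $y=(0,\pm3\varepsilon)$ show that it passes this test unless $\varepsilon'<2\varepsilon\wedge9\lambda\varepsilon^2$. For such parameters, the optimal stationarity complexity $\Delta\sqrt\lambda\,(\varepsilon')^{-7/2}$ of Zhang and Cutkosky (2024) is at least of order $\Delta\varepsilon^{-4}$. This is $\varepsilon^{-3}$ even when $\Delta$ is of order $\varepsilon$.

## 3 Adam and Its Global Convergence Rates

**Algorithm 1** (Adam with $\beta_1=\beta_2=\beta$). Set $m_0=v_0=0$. For $t=1,\dots,T$, draw an independent sample $Z_t$, let $g_t=g(x_t;Z_t)$, and compute
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t=\beta v_{t-1}+(1-\beta)g_t^2,$$
$$x_{t+1}=x_t-\gamma_tu_t,\qquad u_t=\frac{m_t/(1-\beta^t)}{\epsilon+\sqrt{v_t/(1-\beta^t)}}.$$

Here $\epsilon$ is the stabilizer, while $\varepsilon$ always denotes the target accuracy.

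**Theorem 1.** *Let Assumptions 1–4 hold, and let $T\ge3$ and $\beta\in[1/2,1)$. Put*
$$k=(1-\beta)T,\qquad V=G+\sigma(1-\beta)^{\frac12-\frac1p},$$
*and suppose that*
$$0<\epsilon\le V,\qquad k\ge6400\ln T\,\big(\ell\sqrt{V/\epsilon}+\ln T\big).\tag{1}$$
*Let $\gamma_t=\gamma\alpha_t$ with $\gamma>0$, in either of the following cases.*

*(a) The $\alpha_t$ are i.i.d. $\mathrm{Exp}(1)$, independent of the samples.*

*(b) $\alpha_t=1$. In addition, with $\rho=\ell G/D$, we have $8\rho\gamma\ln T\le\epsilon$ and*
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\tfrac\rho2\|y-x\|^2\quad\text{for all }x,y.\tag{2}$$

*Then Adam satisfies*
$$\mathbb E[F(x_T)-F_\star]\lesssim\frac{VD^2\ln T}{\gamma T}+\frac{\gamma V^2k}{\epsilon}.$$

*Proof.* See Section 5. ∎

The condition $\epsilon\le V$ can always be met by enlarging $G$. The parameter $k$ counts how many momentum memories fit into the run, and the bound favors the longest memory that (1) allows. We have not optimized numerical constants.

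### 3.1 Rates with Known Problem-Dependent Parameters

**Corollary 1.** *Under Assumptions 1–4, let $k=6400\ln T\,(\ell+\ln T)$ and suppose that $T\ge\max\{3,k\ln T\}$. Choose*
$$\beta=1-k/T,\qquad\epsilon=V,\qquad\gamma=D\sqrt{\ln T/(kT)}.$$
*With exponential scaling, or with a constant learning rate if (2) holds,*
$$\mathbb E[F(x_T)-F_\star]\lesssim D\sqrt{\ln T}\,\Big[G\,(k/T)^{1/2}+\sigma\,(k/T)^{1/q}\Big].$$

*Proof.* Both terms in Theorem 1 equal $DV\sqrt{k\ln T/T}$, which is the stated expression. For case (b), note that $\rho\gamma/\epsilon\le\ell\sqrt{\ln T/(kT)}\le\ell/k\le1/(8\ln T)$. ∎

**Corollary 2.** *Let Assumptions 1–3 hold, let $F$ be $(\mu,L,R)$-hidden convex, and put $D=R/\mu$. For $\varepsilon\le DG$, Adam with a constant learning rate achieves $\mathbb E[F(x_T)-F_\star]\le\varepsilon$ with*
$$T=\tilde O\Big((1+\Lambda)\big[(DG/\varepsilon)^2+(D\sigma/\varepsilon)^q\big]\Big).$$

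*Proof.* Lemma 1 below gives Assumption 4 and (2) with $\ell=1+2\Lambda$. Apply Corollary 1. ∎

For comparison, take $p=2$ and $\sigma\le G$. With the weak convexity constant $LG/\mu$, the leading term of Fatkhullin et al. (2024) is $\Lambda(DG/\varepsilon)^3$. Corollary 2 removes one factor $DG/\varepsilon$. Their problems have a convex constraint, which we treat in Section 4.2.

The powers of $\varepsilon$ in Corollary 2 are already necessary for convex objectives (Nemirovski and Yudin, 1983). The next result addresses the factor $\Lambda$. A possibly randomized algorithm is *zero-respecting* if its queries and output are supported on coordinates where some earlier stochastic gradient was nonzero. Adam and SGD, started at zero, are examples.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $p\in(1,2]$, $\Lambda=LR/\mu^2\ge C$, $D=R/\mu$, and*
$$0<\varepsilon\le\frac DC\Big(\frac G{\sqrt\Lambda}\wedge\sigma\Big).$$
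*There is a $(\mu,L,R)$-hidden convex instance satisfying Assumptions 1–3, with $x_1=0$, on which every zero-respecting algorithm needs at least*
$$\frac\Lambda C\Big(\frac{D\sigma}{C\varepsilon}\Big)^q$$
*queries to reach expected gap at most $\varepsilon$.*

*Proof.* See Appendix A. ∎

### 3.2 Rates with Unknown Problem-Dependent Parameters

**Corollary 3.** *Under Assumptions 1–4, fix any $\epsilon>0$. Use exponential scaling, or a constant learning rate if (2) holds. As $T\to\infty$, the following hold with constants depending on the problem and on $\epsilon$.*

- *If $p=2$, then $\beta=1-\ln^3T/T$ and $\gamma=1/(\sqrt T\ln T)$ give expected gap $O(\ln^2T/\sqrt T)$.*
- *If $p>6/5$, then $\beta=1-T^{-4/5}$ and $\gamma=T^{-11/15}$ give expected gap $O\big(T^{-\frac45(\frac56-\frac1p)}\ln T\big)$.*

*Proof.* Enlarge $G$ so that $G\ge\epsilon$. In the first case, $V$ is constant and $k=\ln^3T$. In the second, $V=O(T^{\frac45(\frac1p-\frac12)})=o(T^{4/15})$ and $k=T^{1/5}$. In both cases, the conditions of Theorem 1 hold for large $T$, and substitution gives the claim. ∎

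The value $6/5$ is also the threshold found by Jin et al. (2026) in a different parameter regime.

## 4 Understanding Hidden Convexity via Descent Fields

### 4.1 The Descent Field of a Reparametrization

In the convex variable, one descends by heading toward $z_\star$. We pull this direction back through $c$.

**Lemma 1.** *Let $F$ be $(\mu,L,R)$-hidden convex with $\|\nabla F\|\le G$. Then Assumption 2, Assumption 4 and (2) hold with $D=R/\mu$ and $\ell=1+2\Lambda$.*

*Proof.* Write $\nabla F(x)=J(x)^\top s(x)$ with $s(x)\in\partial H(c(x))$.

Along a segment $x(t)$, the function $F(x(t))$ is Lipschitz. The function $t'\mapsto F(x(t'))-\langle s(x(t)),c(x(t'))\rangle$ is minimized at $t'=t$. So the derivative of $F(x(t))$, wherever it exists, equals $\langle\nabla F(x(t)),\dot x\rangle$. This proves Assumption 2.

Next, $\|s(x)\|\le G/\mu$. Convexity of $H$ and Taylor's bound for $c$ give (2) with the constant $LG/\mu=\Lambda G/D\le\rho$.

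For Assumption 4, define
$$y=(JJ^\top)^{-1}(z_\star-c),\qquad w=J^\top y,\qquad W=\operatorname{clip}_D(w).$$
Then $Jw=z_\star-c$, $\|w\|\le\|z_\star-c\|/\mu$ and $\|y\|\le\|w\|/\mu$. By convexity,
$$-\langle\nabla F,w\rangle=\langle s,c-z_\star\rangle\ge F-H(z_\star).\tag{3}$$

If $\|c(x)-z_\star\|\le R$, then $W(x)=w(x)$, and (3) suffices because $H(z_\star)\le F_\star$. Otherwise, let $z'$ be the point of the segment $[z_\star,c(x)]$ at distance $R$ from $z_\star$. By continuity, $H(z')\ge F(x_1)$. The clipping factor is at least $R/\|c(x)-z_\star\|$, so (3) and convexity give
$$-\langle\nabla F(x),W(x)\rangle\ge H(z')-H(z_\star)\ge\Delta.$$

Finally, differentiate along a unit-speed line, which is possible almost everywhere because all the maps are locally Lipschitz. From $J\dot w=-J\dot x-\dot Jw$, the component of $\dot w$ in the row space of $J$ has norm at most $1+L\|w\|/\mu$. Its component in $\ker J$ equals that of $\dot J^\top y$, and has norm at most $L\|w\|/\mu$. The local Lipschitz constant of $\operatorname{clip}_D$ at $w$ is $1\wedge D/\|w\|$. Therefore
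$$\|\dot W\|\le1+2LD/\mu=1+2\Lambda.\tag{4}$$
∎

### 4.2 Convex Constraints

Let $\mathcal X\ni x_1$ be compact and convex. Write $\Pi$ for the projection onto $\mathcal X$, and $\mathcal X_r$ for its closed $r$-neighborhood, with $r>0$. An exact penalty reduces the constrained problem to our setting, and hidden convexity is then needed only near $\mathcal X$.

**Lemma 2.** *Let Assumption 2 hold. Suppose that, on an open set containing $\mathcal X_r$, we have $F=H\circ c$ with $H$ convex, $d'=d$, $c$ injective, and the last two conditions of Definition 1. Suppose also that $c(\mathcal X)$ is convex with diameter at most $R$. Put*
$$D=R/\mu,\qquad\ell_0=1+4\Lambda+D/r,\qquad\tilde F=F+2G\operatorname{dist}(\cdot,\mathcal X).$$
*Then $F\circ\Pi\le\tilde F$ and $\inf\tilde F=\min_{\mathcal X}F$. Moreover, $\tilde F$ satisfies Assumptions 2 and 4 with $(3G,12D,6\ell_0)$ in place of $(G,D,\ell)$.*

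*Proof.* See Appendix B. ∎

Thus Corollary 1, applied to $\tilde F$, bounds the constrained gap at $\Pi x_T$.

## 5 Theoretical Analysis

Adam dissipates a kinetic energy, but this alone says nothing about the optimality gap. We therefore also track the inner product of the momentum with $W(x_t)$. On average, each new gradient decreases it in proportion to the gap. The motion of $W(x_t)$ causes an error proportional to momentum times velocity, which the dissipated kinetic energy absorbs.

Throughout this section, the hypotheses of Theorem 1 hold. Let $\mathbb E_t$ denote expectation conditional on $Z_1,\dots,Z_t$ and $\alpha_1,\dots,\alpha_{t-1}$.

### 5.1 Auxiliary Sequences

Put
$$h=1-\beta,\quad n=\frac1h,\quad B=V\sqrt n=G\sqrt n+\sigma n^{1/p},\quad\kappa=\frac V\epsilon\ge1,\quad\Theta=\frac{\gamma V^2}\epsilon.$$
Bias correction enters through the increasing sequence $n_t=\sum_{s=0}^{t-1}\beta^s\le n$. Since $1/n_t=h+\beta^t/n_t\le h+1/t$,
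$$\sum_{t=1}^T\frac1{n_t}\le2k,\qquad n_t\ge\frac n2\quad\text{for }t\ge n.\tag{5}$$

Let $M_t=m_t/h$ and $Q_t=v_t/h$. Then
$$M_{t+1}=\beta M_t+g_{t+1},\qquad Q_{t+1}=\beta Q_t+g_{t+1}^2,$$
and $u_t=M_t/A_t$ with $A_t=\epsilon n_t+\sqrt{n_tQ_t}$. Define the gap, the kinetic energy and the total energy by
$$f_t=F(x_t)-F_\star,\qquad K_t=\frac\gamma2\sum_i\frac{M_t[i]^2}{A_t[i]},\qquad\mathcal E_t=f_t+K_t.$$
Cauchy–Schwarz gives $\|u_t\|_\infty\le1$, so these variables are integrable. To handle large gradients, set
$$S_t=\sqrt{1+\|Q_t\|_1/B^2},\qquad P_t=M_t/S_t,$$
$$\psi(z)=z^2\wedge z,\qquad\Psi_t=\sum_i\psi(|g_t[i]|/B).$$

### 5.2 Two Intermediate Lemmas

**Lemma 3.** *For $t\ge0$, let $z=\|g_{t+1}\|/B$. Then $\psi(z)\le\Psi_{t+1}$ and $\sqrt\beta S_t\le S_{t+1}\le S_t+\psi(z)$. Moreover,*
$$\mathbb E_t\Psi_{t+1}\le4h,\qquad\mathbb E_tS_{t+1}\le(1-h/2)S_t+5h,\qquad\mathbb ES_t\le10.$$

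*Proof.* The function $a\mapsto\psi(\sqrt a)=a\wedge\sqrt a$ is concave and vanishes at zero. It is therefore subadditive, which gives $\psi(z)\le\Psi_{t+1}$. Since $\psi(a+b)\le4(a^2+b^p)$ for $a,b\ge0$,
$$\mathbb E_t\Psi_{t+1}\le4h\Big[(G\sqrt n/B)^2+(\sigma n^{1/p}/B)^p\Big]\le4h.$$

We have $S_{t+1}^2=a+z^2$ with $a=\beta S_t^2+h\in[1,S_t^2]$. Hence $\sqrt a\le S_{t+1}\le\sqrt a+\psi(z)$, which proves the pathwise bounds. Concavity of the square root gives $\sqrt a\le(1-h/2)S_t+h/2$, and the conditional bound follows. The last claim follows by induction from $S_0=1$. ∎

**Lemma 4.** *For $t\ge1$,*
$$\gamma^2B^2\|u_t\|^2\le\frac{2n}{n_t}\Theta K_t,\qquad\|P_t\|^2\le\frac{3\kappa B^2K_t}\Theta.$$

*Proof.* Since $A_t[i]\ge\epsilon n_t$, we have $\|u_t\|^2\le2K_t/(\gamma\epsilon n_t)$, which is the first claim. Since $\epsilon\sqrt n\le B$,
$$A_t[i]\le\sqrt n\big(B+\sqrt{\|Q_t\|_1}\big)\le\sqrt{2n}\,BS_t.$$
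Thus $\|M_t\|^2\le2\sqrt{2n}\,BS_tK_t/\gamma$. Divide by $S_t^2$, and use $S_t\ge1$ and $\sqrt nB/\gamma=\kappa B^2/\Theta$. ∎

### 5.3 Two Core Results

The first result gives the dissipation. It also controls the overshoot $\Gamma_t=(\mathcal E_t-2\Delta)_+$, which matters because Assumption 4 is truncated at $\Delta$.

**Lemma 5.** *For $t\ge n$,*
$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\tfrac h2K_t+80h\Theta S_t.\tag{6}$$
*For $1\le t\le T$, we have $\mathbb E\mathcal E_t\lesssim\Delta+k\Theta$ and $\mathbb E\Gamma_t\lesssim k\Theta$.*

*Proof.* **A pathwise inequality.** Fix $t\ge1$ and one coordinate. Write $M,Q,A,u$ for the values at time $t$, add a superscript $+$ for time $t+1$, and let $g$ be the new gradient coordinate. Since $\beta A\le\epsilon n_{t+1}+\sqrt{n_{t+1}\beta Q}$,
$$A^+-\beta A\ge\sqrt{n_{t+1}}\big(\sqrt{Q^+}-\sqrt{\beta Q}\big)\ge0.\tag{7}$$

If $|g|\le B$, replace $A^+$ by $\beta A$ and use $2\beta\ge1$:
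$$\frac{(M^+)^2}{2A^+}\le\beta\frac{M^2}{2A}+gu+\frac{g^2}{\epsilon n_t}.$$
Multiplied by $\gamma$, the last term equals $(n/n_t)\Theta\,\psi(|g|/B)$.

If $|g|>B$, then (7) gives $A^+-\beta A\ge\sqrt{n_{t+1}}\,g^2/(2\sqrt{Q^+})$. By Cauchy–Schwarz,
$$\frac{(M^+)^2}{2A^+}\le\beta\frac{M^2}{2A}+\frac{g^2}{2(A^+-\beta A)}\le\beta\frac{M^2}{2A}+\sqrt{\frac{Q^+}{n_{t+1}}}.$$
Here $\sqrt{Q^+}\le BS_t+|g|\le2BS_t\psi(|g|/B)$, and $\gamma B/\sqrt{n_{t+1}}\le(n/n_t)\Theta$.

Let $\tilde g$ be $g_{t+1}$ with the entries of magnitude above $B$ set to zero. Summing over coordinates gives
$$\mathcal E_{t+1}\le\mathcal E_t-hK_t+X+U,\tag{8}$$
where
$$X=F(x_{t+1})-F(x_t)+\gamma\langle\tilde g,u_t\rangle,\qquad U=\frac{2n}{n_t}\Theta S_t\Psi_{t+1}.$$

**Conditional moments.** Put $\delta=0$ in case (a) and $\delta=\rho\gamma/\epsilon$ in case (b). In both cases,
$$\delta\le\frac1{8\ln T},\qquad\delta\Delta\ln T\le k\Theta,\tag{9}$$
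where the second bound uses $\rho\Delta\le\ell G^2$ and $k\ge\ell\ln T$. We claim that
$$\mathbb E_t\big[F(x_{t+1})-F(x_t)+\gamma\langle g_{t+1},u_t\rangle\big]\le\delta K_t/n_t.$$
In case (a), the left side is zero. This follows from Assumption 2, unbiasedness, and the identity $\mathbb E\int_0^\alpha\phi(s)\,ds=\mathbb E\phi(\alpha)$, valid for bounded measurable $\phi$ and $\alpha\sim\mathrm{Exp}(1)$. In case (b), inequality (2) with $x=x_{t+1}$ and $y=x_t$ bounds it by $\rho\gamma^2\|u_t\|^2/2\le\delta K_t/n_t$.

Since $\|g_{t+1}-\tilde g\|\le B\Psi_{t+1}$, Lemmas 3 and 4 show that replacing $g_{t+1}$ by $\tilde g$ costs at most
$$4h\gamma B\|u_t\|\le\tfrac h4K_t+32\Theta/n_t.$$
Using $1/n_t\le h+1/t$ and $\delta\le1/8$, we obtain
$$\mathbb E_tX\le\frac h2K_t+\frac{32\Theta}{n_t}+\frac{\delta K_t}t\mathbf 1[t<n].\tag{10}$$
Also, $\mathbb E\alpha_t^2\le2$, $G^2\le hB^2$ and $\|\tilde g\|^2\le B^2\Psi_{t+1}$. Therefore
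$$\mathbb E_tX^2\le12h\gamma^2B^2\|u_t\|^2\le\frac{24\Theta K_t}{n_t},\qquad\mathbb E_tU\le\frac{8\Theta S_t}{n_t}.\tag{11}$$
Combining (5), (8), (10) and (11) proves (6).

**The mean energy.** Since $B\ge\epsilon$,
$$K_1\le\frac\gamma2\sum_i\Big(\frac{g_1[i]^2}\epsilon\wedge|g_1[i]|\Big)\le\frac{n\Theta\Psi_1}2,$$
so $\mathbb EK_1\le2\Theta$. By (8), (10), (11) and $K_t\le\mathcal E_t$,
$$\mathbb E\mathcal E_{t+1}\le(1+\delta/t)\,\mathbb E\mathcal E_t+112\Theta/n_t.$$
Iterating with (5) and (9) gives $\mathbb E\mathcal E_t\lesssim\Delta+k\Theta$.

**The overshoot.** If $k\Theta\ge\Delta$, the previous bound suffices. Otherwise $\mathbb EK_t\lesssim\Delta$. Define $\varphi$ by
$$\varphi(\Delta)=0,\qquad\varphi'(z)=1\wedge\frac{(z-\Delta)_+}\Delta.$$
This function is nondecreasing and $1$-Lipschitz, its derivative is $(1/\Delta)$-Lipschitz, and $\varphi(z)\ge(z-2\Delta)_+$. By (8) and an expansion around the conditional mean of $X$,
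$$\begin{aligned}\mathbb E_t\varphi(\mathcal E_{t+1})&\le\varphi(\mathcal E_t-hK_t+\mathbb E_tX)+\frac{\mathbb E_tX^2}{2\Delta}+\mathbb E_tU\\&\le\varphi(\mathcal E_t)+\frac\Theta{n_t}\Big(32+\frac{12K_t}\Delta+8S_t\Big)+\frac{\delta K_t}t.\end{aligned}$$
Start from $\mathbb E\varphi(\mathcal E_1)\le\mathbb EK_1\le2\Theta$ and sum using (5) and (9). This gives $\mathbb E\Gamma_t\lesssim k\Theta$. ∎

The second result brings in the descent field.

**Lemma 6.** *Let $I_t=\langle P_t,W(x_t)\rangle$. For $t\ge n$,*
$$\mathbb E_tI_{t+1}\le I_t-\frac{f_t\wedge\Delta}{S_t}+5\ell\sqrt\kappa\,K_t+\Theta+6hD\|P_t\|+5hDB.$$

*Proof.* Let $r=S_t/S_{t+1}$ and $z=\|g_{t+1}\|/B$. Lemma 3 and $\beta^{-1/2}\le1+h$ give $|r-1|\le h+(\psi(z)\wedge1)$. Write
$$P_{t+1}=P_t+\frac{g_{t+1}}{S_t}+e,\qquad e=(r\beta-1)P_t+(r-1)\frac{g_{t+1}}{S_t}.$$
Because $z(\psi(z)\wedge1)\le\psi(z)$,
$$\|e\|\le(2h+\Psi_{t+1})\|P_t\|+h\|g_{t+1}\|+B\Psi_{t+1}.$$
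As $\mathbb E_t\|g_{t+1}\|\le G+\sigma\le B$, it follows that $\mathbb E_t\|e\|\le6h\|P_t\|+5hB$.

Now decompose
$$I_{t+1}-I_t=\langle P_t,W(x_{t+1})-W(x_t)\rangle+\frac{\langle g_{t+1},W(x_{t+1})\rangle}{S_t}+\langle e,W(x_{t+1})\rangle.$$
By Lemma 4 and (5), the first term has conditional mean at most
$$\ell\gamma\|P_t\|\|u_t\|\le4\ell\sqrt\kappa\,K_t.$$
By unbiasedness and Assumption 4, the second has conditional mean at most
$$-\frac{\mathbb E_t[f_{t+1}\wedge\Delta]}{S_t}\le-\frac{f_t\wedge\Delta}{S_t}+G\gamma\|u_t\|,$$
and $G\gamma\|u_t\|\le2\sqrt{\Theta K_t}\le K_t+\Theta$. The third is at most $D\|e\|$. Adding these bounds and using $\ell\sqrt\kappa\ge1$ proves the lemma. ∎

### 5.4 Proof of Theorem 1

*Proof.* Set
$$\theta=\frac{160\ln T}T,\qquad b_0=\frac{\theta^2\kappa D^2B^2}\Theta,\qquad b=k\Theta+\frac h\theta b_0=\frac{\gamma V^2k}\epsilon+\frac{160VD^2\ln T}{\gamma T}.$$
We must show that $\mathbb Ef_T\lesssim b$.

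Condition (1) gives $\theta\le h/(40\ell\sqrt\kappa)$, and hence $b\ge40b_0$. The product of the two summands of $b$ is $160\kappa(hDB)^2\ln T$. Consequently,
$$\Delta/T\le GD/T\le hDB\le b.\tag{12}$$

**A Lyapunov function.** Lemma 4 and the AM–GM inequality give
$$\theta|I_t|\le\theta D\|P_t\|\le\sqrt{3b_0K_t}\le K_t/48+36b_0.\tag{13}$$
Define
$$\mathcal L_t=\mathcal E_t+160\Theta S_t+\theta I_t+2b.$$
By (13),
$$\tfrac12\mathcal E_t+b\le\mathcal L_t\le2\mathcal E_t+160\Theta S_t+3b.\tag{14}$$

Let $t\ge n$. By Lemma 3, the negative drift of $160\Theta S_t$ cancels the last term of (6). Multiply Lemma 6 by $\theta$, and use $5\theta\ell\sqrt\kappa\le h/8$ and (13). Together these give
$$\mathbb E_t\mathcal L_{t+1}\le\mathcal L_t-\frac h4K_t-\theta\frac{f_t\wedge\Delta}{S_t}+800h\Theta+\theta\Theta+216hb_0+5\theta hDB.$$
The last four terms are $\lesssim\theta b$, by (12) and $h/\theta\le k$. Moreover, $h/4\ge\theta/S_t$ and
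$$K_t+(f_t\wedge\Delta)\ge\mathcal E_t\wedge\Delta\ge\tfrac12(\mathcal E_t-\Gamma_t).$$
With (14), we obtain, for an absolute constant $C_1$,
$$\mathbb E_t\mathcal L_{t+1}\le\Big(1-\frac\theta{4S_t}\Big)\mathcal L_t+C_1\theta\Big(b+\frac{\Gamma_t}{S_t}\Big).\tag{15}$$

**Removing the random contraction factor.** The contraction in (15) is weak when $S_t$ is large, but then $S_t$ itself contracts. To combine the two effects, put
$$\eta=\frac\theta{40h}=\frac{4\ln T}k\le\frac12,\qquad Y_t=\mathcal L_t^{1-\eta}S_t^\eta.$$
A weighted geometric mean is concave, so it lies below its tangent plane at $(\mathcal L_t,S_t)$. Using (15) and Lemma 3,
$$\mathbb E_tY_{t+1}\le\Big[1-\frac{(1-\eta)\theta}{4S_t}-\frac{\eta h}2+\frac{5\eta h}{S_t}\Big]Y_t+C_1\theta\Big(b+\frac{\Gamma_t}{S_t}\Big)\Big(\frac{S_t}{\mathcal L_t}\Big)^\eta.$$
Since $5\eta h=\theta/8\le(1-\eta)\theta/4$, the bracket is at most $1-\theta/80$. Since $\mathcal L_t\ge b$ and $S_t\ge1$, the last term is at most $C_1\theta b^{-\eta}(bS_t+\Gamma_t)$. Lemmas 3 and 5 now give, for $n\le t<T$ and an absolute constant $C_2$,
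$$\mathbb EY_{t+1}\le(1-\theta/80)\,\mathbb EY_t+C_2\theta b^{1-\eta}.\tag{16}$$

**The last iterate.** Let $t_0=\lceil n\rceil\le T/2$. By Hölder's inequality, Lemmas 3 and 5, (12) and (14),
$$\mathbb EY_{t_0}\lesssim(\Delta+b)^{1-\eta}\lesssim Tb^{1-\eta}.$$
As $(1-\theta/80)^{T-t_0}\le1/T$, iterating (16) yields $\mathbb EY_T\lesssim b^{1-\eta}$. Finally,
$$f_T\le(\mathcal E_T\wedge2\Delta)+\Gamma_T\le(2\Delta)^\eta\mathcal E_T^{1-\eta}+\Gamma_T\le2\Delta^\eta Y_T+\Gamma_T.$$
Hence $\mathbb Ef_T\lesssim T^\eta b+k\Theta$. Condition (1) gives $\eta\ln T\le1$, so $\mathbb Ef_T\lesssim b$. ∎

## 6 Conclusion

Up to logarithms, an unknown smooth nondegenerate reparametrization leaves the convex convergence rate of Adam intact. This holds for the last iterate, for nonsmooth losses, and under heavy-tailed noise. In the proof, the improvement comes from the long momentum memory, while the second moment controls large gradients.

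Several limitations remain. The sharpest bounds use a stabilizer at the scale of the gradients, and a small stabilizer costs powers of $V/\epsilon$. The hyperparameters also depend on the horizon.

Theorem 2 concerns the noise term and zero-respecting algorithms, and its map $c$ is not invertible. We do not know whether the factor $\Lambda$ is necessary for invertible maps or with exact subgradients. We also leave open the complexity of weakly convex, hidden convex problems whose map $c$ is not smooth.

## Appendix A: Proof of Theorem 2

We modify the chain of Carmon et al. (2020) so that it has no critical point, and use it as the map $c$. The oracle is the Bernoulli oracle of Arjevani et al. (2023), with the heavy-tailed scaling of Zhang et al. (2020).

**The chain.** Fix smooth functions $\phi,\chi,\zeta$ with bounded first and second derivatives such that:

- $\phi$ is nondecreasing, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$;
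- $\chi$ is nondecreasing, takes values in $[0,4]$, and equals $2+z$ on $[-1,1]$;
- $\zeta$ is nonincreasing, vanishes on $[0,\infty)$, and has slope $-1$ on $(-\infty,-1]$.

For $x\in\mathbb R^N$, with the convention $x[0]=1$, let
$$f(x)=8N+\sum_{j=1}^N\big[\zeta(x[j])-\phi(x[j-1])\chi(x[j])\big]-\zeta(-x[N]).$$
The Hessian is tridiagonal with bounded entries. So, for an absolute constant $C_0\ge1$, the gradient is $C_0$-Lipschitz and $\|\nabla f\|_\infty\le C_0$.

Every term of every partial derivative is nonpositive. If $j$ is the first index with $x[j]<1$, then
$$\partial_jf(x)\le\zeta'(x[j])-\chi'(x[j])\le-1.$$
If there is no such index, then $\partial_Nf(x)\le\zeta'(-x[N])=-1$. Thus $\|\nabla f\|\ge1$ everywhere.

Furthermore, $f(0)=8N-2$, and $f(x)\ge4N$ whenever $x[N]=0$. The function has a zero, since it tends to $-\infty$ as $x[N]\to\infty$. Let $j(x)$ be the largest index in $\{1,\dots,N\}$ with $x[j]\ne0$, and set $j(0)=0$. Since $\phi(0)=\phi'(0)=\zeta'(0)=0$, we have $\partial_if(x)=0$ for $i>j(x)+1$.

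**The instance.** Take $C=32C_0$ and
$$N=\Big\lfloor\frac\Lambda{8C_0}\Big\rfloor,\qquad a=\frac D{8N},\qquad c(x)=\mu af(x/a),\qquad H(z)=\frac{8\varepsilon}R|z|.$$
Then $\|\nabla c\|\ge\mu$, the gradient of $c$ has Lipschitz constant at most $\mu C_0/a\le L$, and $0<c(0)\le R$. Hence $F=H\circ c$, with $\nabla F=(8\varepsilon/R)\operatorname{sgn}(c)\nabla c$, is $(\mu,L,R)$-hidden convex. Also, $F_\star=0$, and $F(x)\ge4\varepsilon$ whenever $x[N]=0$.

Each coordinate of $\nabla F$ is bounded by $\tau=8C_0\varepsilon/D$, so $\|\nabla F\|\le\sqrt N\tau\le G$. Lemma 1 then gives Assumption 2.

Let $\pi=(2\tau/\sigma)^q\le1$ and $Z\sim\mathrm{Bernoulli}(\pi)$. The oracle returns $\nabla F(x)$ with coordinate $j(x)+1$, if it exists, multiplied by $Z/\pi$. It is unbiased, and its $p$-th noise moment is at most $2\tau^p\pi^{1-p}\le\sigma^p$.

**The query count.** For a zero-respecting algorithm, the largest revealed index grows by at most one per query, and only when $Z=1$. If $T\le N/(2\pi)$, Markov's inequality shows that the output has last coordinate zero with probability at least $1/2$. Its expected gap is then at least $2\varepsilon$. Since $N\ge\Lambda/(16C_0)$, the theorem follows. ∎

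## Appendix B: Proof of Lemma 2

Write $\varrho(x)=\operatorname{dist}(x,\mathcal X)$. Let $\nu(x)=(x-\Pi x)/\varrho(x)$ outside $\mathcal X$, and $\nu=0$ on $\mathcal X$. Since $\nu$ is a subgradient of the convex function $\varrho$, the map $\nabla\tilde F=\nabla F+2G\nu$ satisfies Assumption 2 with constant $3G$. Lipschitzness gives $F\circ\Pi\le\tilde F$, so $\inf\tilde F=F(x_\star)$ for a minimizer $x_\star$ of $F$ on $\mathcal X$.

On $\mathcal X_r$, let $w=J^{-1}(c(x_\star)-c)$. As in (3),
$$-\langle\nabla F,w\rangle\ge F-F(x_\star).$$
On $\mathcal X$ we have $\|w\|\le D$, so the initial gap is at most $GD$. For $x\in\mathcal X$, the vector $w(x)$ is the initial velocity of the curve $t\mapsto c^{-1}((1-t)c(x)+tc(x_\star))$, which stays in $\mathcal X$. Hence $\langle\nu(x),w(\Pi x)\rangle\le0$ for every $x\in\mathbb R^d$.

Let $\Pi_r$ be the projection onto $\mathcal X_r$, and define
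$$W_0=\operatorname{clip}_{2D}(w\circ\Pi_r),\qquad a=\ell_0\varrho\wedge2D,\qquad W=W_0-5a\nu.$$
The computation leading to (4), with radius $2D$, shows that $W_0$ is $\ell_0$-Lipschitz. So is $a\nu=\operatorname{clip}_{2D}(\ell_0(x-\Pi x))$. Thus $W$ is $6\ell_0$-Lipschitz and $\|W\|\le12D$.

Comparing $x$ with $\Pi x$ and using $\|W_0\|\le2D$ gives $\langle\nu,W_0\rangle\le a$. Therefore
$$-\langle\nabla\tilde F,W\rangle\ge-\langle\nabla F,W_0\rangle+3Ga.$$
If $a<D$, then $x\in\mathcal X_r$ and $\|W_0(x)\|\le D+a<2D$, so $W_0(x)=w(x)$. The right side is then at least $F-F(x_\star)+3G\varrho\ge\tilde F-F(x_\star)$. If $a\ge D$, it is at least $-2GD+3GD=GD$, which is no smaller than the initial gap. This verifies Assumption 4. ∎
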